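\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\infmax}{\textsc{InfMax}}
\newcommand{\SC}{\textsc{SetCover}}
\newcommand{\yes}{\textsf{YES}}
\newcommand{\no}{\textsf{NO}}

\title{Tight Inapproximability of Nonsubmodular Influence Maximization,\\ Even on Hierarchical Blockmodels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{influence maximization problem}, we pick $k$ seeds in an $N$-vertex network so that the resulting cascade is as large as possible. Suppose that all vertices share one local influence function $f$, fixed in advance. Schoenebeck and Tao proved that if $f$ is \emph{2-quasi-submodular}, the problem is NP-hard to approximate within $N^{\tau}$ for some small $\tau>0$ depending on $f$. They asked whether a constant-factor approximation becomes possible when the network is also a \emph{stochastic hierarchical blockmodel}.

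First, we show that it does not: on these networks the problem is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$. The gap persists when the seed-picker sees the sampled graph.

Second, for undirected graphs, we replace $N^\tau$ by the optimal $N^{1-\varepsilon}$ with a deterministic reduction.

Both results hold for every efficiently computable $f$ whose first deviation from linearity is upward, and in particular whenever $f(2)>2f(1)$.
\end{abstract}

\section{Introduction}

A \emph{cascade} starts at a few members of a social network, the seeds, and grows as others follow their neighbors. The \emph{influence maximization problem} (\infmax) asks for $k$ seeds that maximize the expected size of the cascade. When each additional infected neighbor matters no more than the previous one, the cascade is \emph{submodular}, and the greedy algorithm comes within a factor of essentially $1-1/e$ of the optimum~\cite{KKT,MR}. For unrestricted cascades, even an $N^{1-\varepsilon}$-approximation is NP-hard~\cite{KKT}.

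Observed cascades often violate submodularity mildly, in that the second infected neighbor matters more than the first~\cite{BHKL,LAH}. Real networks also tend to consist of nested communities. Schoenebeck and Tao~\cite{ST} modeled these two features by \emph{2-quasi-submodular} influence functions and by the \emph{stochastic hierarchical blockmodel}, and proved hardness under each restriction separately.

Their results leave room for algorithms in two ways. Their blockmodel reduction chooses the threshold of every vertex, while their 2-quasi-submodular reduction chooses every edge, so neither applies when both restrictions hold. Moreover, the second reduction only excludes a factor $N^\tau$, where the exponent $\tau$ is small and depends on the function.

\medskip\noindent
\textbf{Key Question: If all agents follow the same barely nonsubmodular rule, is any approximation ratio $N^{1-\varepsilon}$ attainable, at least on networks with hierarchical community structure?}

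\subsection{Our Results}

The answer is no. Call $f$ \emph{initially convex} if its first deviation from linearity is upward (Definition~\ref{def:convex}). This class contains all 2-quasi-submodular functions and all $r$-threshold functions with $r\ge2$, and it places no shape condition on the later values. We prove the following for every fixed, efficiently computable, initially convex $f$.

First, \infmax\ on stochastic hierarchical blockmodels is NP-hard to approximate within $N^{1-\varepsilon}$ (Theorem~\ref{thm:block}). This settles the open problem in the conclusion of~\cite{ST}. The reduction is deterministic if seeds are chosen before the graph is sampled, and randomized if they are chosen afterwards. Taking $f$ to be the 2-threshold function shows that Theorems~2 and~3 of~\cite{ST} remain true when every threshold equals $2$.

Second, \infmax\ on undirected graphs is NP-hard to approximate within $N^{1-\varepsilon}$ under a deterministic reduction (Theorem~\ref{thm:graph}). This improves the factor $N^\tau$ in Theorem~4 of~\cite{ST}. The exponent is optimal in both of our theorems, since any seed set is an $N$-approximation.

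A dichotomy follows for functions whose increments first rise and then fall, both in the weak sense. Such a function is either concave or initially convex. Hence either the greedy guarantee applies, or no ratio $N^{1-\varepsilon}$ is attainable.

Finally, if only $N^\gamma$ vertices use $f$ and the others are submodular, we show that the correct exponent is exactly $\gamma$ (Appendix~\ref{app}).

\subsection{Related Work}

The closest work is~\cite{ST}, from which we take three ideas: checking covering constraints level by level across the branches of a hierarchy, using convexity near zero to separate small infection probabilities from large ones, and using long paths to weaken influence. The new ingredients are communities that act as accurate threshold gates although their members all follow the same $f$, and switches that a few seeds can turn on but the rest of the network rarely can.

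Li, Chen, Sun and Zhang~\cite{LCSZ} proved hardness within $N^{\gamma/c}$, for a constant $c>3$, on directed graphs where $N^\gamma$ vertices have a particular almost submodular function. Chen~\cite{Chen} and Bazgan et al.~\cite{BCNS} proved strong inapproximability for seeding problems with small deterministic thresholds chosen by the reduction. Our gates in Section~\ref{sec:zero} are in the spirit of their one-way gadgets.

Schoenebeck, Tao and Yu~\cite{STY} gave an optimal algorithm for $r$-threshold cascades on stochastic hierarchical blockmodels, under density assumptions, in the limit where the tree and the budget are fixed and all communities have linear size. In our instances the tree and the budget grow with $N$.

We analyze communities with the exposure method of Scalia-Tomba~\cite{Sca} and Janson et al.~\cite{JLTV}, which Torrisi et al.~\cite{TGL} extended to blockmodels. Poisson fixed-point equations and ignition thresholds for cascades with random vertex thresholds are also known; see~\cite{DMP,Rod}. We prove the estimates we need directly.

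\section{Preliminaries}

\begin{definition}
Let $f:\mathbb Z_{\ge0}\to[0,1]$ be nondecreasing with $f(0)=0$, and write $a_i=f(i)$. In the \emph{universal local influence model} on an undirected graph $G$, a seed set $S$ is infected first. Each vertex $v$ then draws an independent threshold $\tau_v\in\{1,2,\ldots,\infty\}$ with $\Pr(\tau_v\le i)=a_i$, and becomes infected once it has $\tau_v$ infected neighbors. The expected final number of infected vertices is $\sigma^G_f(S)$. \infmax\ asks to maximize it subject to $|S|=k$.
\end{definition}

This is equivalent to comparing $f$ with uniform thresholds in $[0,1]$, as in~\cite{ST}. We write $N$ for the number of vertices.

\subsection{Assumptions on the Graph}

\begin{definition}
A \emph{blockmodel} has blocks $V_b$ of sizes $n_b$ and symmetric weights $w(b,b')\in[0,1]$. Each pair of vertices is joined independently, with probability equal to the weight of their blocks. It is a \emph{stochastic hierarchical blockmodel} if the blocks are the leaves of a rooted node-weighted tree, weights never decrease from a node to its children, and $w(b,b')$ is the weight of the least common ancestor of $b$ and $b'$.
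\end{definition}

The tree can be made binary by splitting a node into several nodes of equal weight. In \emph{pre-sampling} \infmax\ we maximize $\E_{G\sim\mathcal G}\sigma_f^G(S)$ for a given model $\mathcal G$. In \emph{post-sampling} \infmax\ we see $G\sim\mathcal G$ before choosing $S$.

\subsection{Assumptions on the Cascade Model}

\begin{definition}\label{def:convex}
The function $f$ is \emph{initially convex} if, for some $r\ge2$, we have $a_i=ia_1$ for all $i<r$ and $a_r>ra_1$.
\end{definition}

The letter $r$ always denotes this index. A 2-quasi-submodular function is one with $r=2$ whose increments $a_i-a_{i-1}$ are nonincreasing for $i\ge2$.

We call $f$ \emph{efficiently computable} if $a_i$ can be approximated within $1/j$ in time polynomial in $i$ and $j$. Our reductions use this only to calculate their parameters. For an arbitrary real-valued $f$ the approximations can be given as advice, so the same lower bounds hold unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

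\subsection{Tools}

Besides Chernoff--Hoeffding bounds, we use three published results.
\begin{itemize}
\item \emph{Gap \SC}~\cite{BGLR}. For every constant $g$, given a set system and an integer $\bar k$, it is NP-hard to distinguish whether $\bar k$ sets cover the universe or no $g\bar k$ sets do.
\item \emph{Le Cam's inequality}~\cite{LeCam}. A sum of independent Bernoulli variables with means $p_i$ is within total variation distance $\sum_ip_i^2$ of the Poisson distribution with the same mean.
\item \emph{Finner's inequality}~\cite{Fin}. If events $E_1,\ldots,E_s$ are determined by independent random variables, and each variable is used by at most two of the events, then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/2}$.
\end{itemize}

\section{Stochastic Hierarchical Blockmodel Influence Maximization with a Fixed Function}\label{sec:block}

\begin{theorem}\label{thm:block}
Fix an efficiently computable, initially convex $f$. There is $\alpha>0$ such that, for all constants $\varepsilon,d>0$, the following two cases are NP-hard to distinguish, given a stochastic hierarchical blockmodel $\mathcal G$ and a budget $k$.
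\begin{itemize}
\item \yes: some set $S$ of $k$ seeds has $\sigma_f^G(S)\ge\alpha N$ with probability at least $1-N^{-d}$ over $G\sim\mathcal G$.
\item \no: with probability at least $1-N^{-d}$ over $G\sim\mathcal G$, every set $S$ of $k$ seeds has $\sigma_f^G(S)\le N^\varepsilon$.
\end{itemize}
\end{theorem}

With $d=1$, the pre-sampling optimum is $\Theta(N)$ in the first case and $O(N^\varepsilon)$ in the second. Sampling $G$ gives the same gap for the post-sampling problem.

\subsection{The High-level Ideas}

The \emph{field} on a block is the expected number of infected neighbors that one of its vertices receives from other blocks. Initial convexity lets us tune the edge density inside a block so that the block has any prescribed small threshold $\theta$. Below field $\theta$ almost none of it is infected, and above $\theta$ a predictable constant fraction is. We call such a block a \emph{cell}.

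Each set in a \SC\ instance gets a branch of the hierarchy. The branch contains a \emph{switch}, which is a small clique followed by cells of growing size. Placing $r$ seeds in the clique turns on the whole switch, while the rest of the network is unlikely to reach the clique at all. The branch also contains a \emph{checker} cell for each element of the set. Once the checkers of all earlier elements are on, those of the next element are just short of their thresholds, and they fire exactly when one of them shares a branch with a switch that is on.

After the last element, the cascade enters an \emph{amplifier}, a chain of growing cells that contains almost all vertices. Even its first cell is far too large to be ignited by $k$ seeds. We can therefore lengthen the chain while barely changing the value of a \no\ instance, which gives the exponent $1-\varepsilon$.

\subsection{The Cell Gadget}\label{sec:cell}

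We state the properties of cells here and prove them in Section~\ref{sec:cellproof}. Let
\[
\Phi(\lambda)=e^{-\lambda}\sum_{i\ge0}a_i\frac{\lambda^i}{i!}
\]
be the infection probability of a vertex with a Poisson$(\lambda)$ number of infected neighbors. To a threshold $\theta$ we associate a precision and a slack,
\[
\kappa=\theta^{1/(8r)},\qquad \eta=\theta^{r+2}.
\]

\begin{lemma}\label{lem:param}
There is a rational constant $\bar x>0$ such that the following holds for all sufficiently small rational $\theta>0$. The function $\Phi$ is convex on $[0,\kappa]$. In time polynomial in $1/\theta$ and the length of $\theta$, we can find rationals $c\in[1,\theta^{-r}]$, $\xi>0$, $x^-\in[\bar x,1]$ and $x^+\in[x^-,(1+\kappa)x^-]$ such that
\begin{enumerate}
\item[(a)] $\hat\lambda:=(1-\kappa)\theta+c\xi$ satisfies $\hat\lambda\le\kappa$ and $\Phi(\hat\lambda)\le\xi-\eta$;
\item[(b)] $\Phi(\theta/\kappa+cx^+)\le x^+-\eta$;
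\item[(c)] $\Phi((1+\kappa)\theta+cy)\ge y+\eta$ for all $y\in[0,x^-]$.
\end{enumerate}
\end{lemma}

Note that (a) gives $\xi\le\kappa$. For a vector $t$ with $0\le t_b\le n_b$, define the field $h_b(t)$ on block $b$ and the total field $\lambda_b(t)$ by
\[
h_b(t)=\sum_{b'\ne b}w(b,b')t_{b'},\qquad \lambda_b(t)=h_b(t)+w(b,b)t_b.
\]

\begin{definition}\label{def:cell}
A block $b$ is a \emph{cell with threshold $\theta$} if $n_b\ge\eta^{-4}$, $w(b,b)=c/n_b$, $w(b,b')\le1/n_b$ for all $b'\ne b$, and $h_b(t)\le1$ for all $t$.
\end{definition}

The symbols $\theta,\kappa,\eta,c,\xi,x^\pm,\hat\lambda$ refer to the cell under discussion. Fix a seed set $S$, and let $Z_b$ be the final number of infected vertices in $V_b$. Probabilities are over both the graph and the vertex thresholds. A cell is \emph{active} if $Z_b>x^-n_b$.

\begin{lemma}\label{lem:ignite}
If $b$ is a cell and $h_b(t)\ge(1+\kappa)\theta$, then
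\[
\Pr\left(Z_{b'}\ge t_{b'}\text{ for all }b'\ne b,\text{ and $b$ is not active}\right)\le(n_b+1)e^{-1/\eta}.
\]
\end{lemma}

\begin{definition}
A vector $t$ \emph{confines} a cell $b$ if either
\begin{enumerate}
\item[(i)] $t_b=s\xi n_b$ and $h_b(t)\le s(1-\kappa)\theta$ for some $s\in(0,1]$ with $sn_b\ge\eta^{-4}$, or
\item[(ii)] $t_b=\min(x^+,1)n_b$ and $h_b(t)\le\theta/\kappa$.
\end{enumerate}
\end{definition}

In case (i) we have $\lambda_b(t)\le s\hat\lambda$.

\begin{lemma}\label{lem:confine}
Let $\mathcal C$ be a set of cells, each confined by $t$ and each containing at most $\eta_b^{-2}$ seeds. Then
\[
\Pr\left(Z_b\le t_b\text{ for all }b\notin\mathcal C,\text{ and }Z\not\le t\right)\le\sum_{b\in\mathcal C}e^{-1/\eta_b}.
\]
\end{lemma}

The last lemma handles infections that are too sparse for concentration bounds.

\begin{lemma}\label{lem:linear}
If $b$ is a cell, $0\le\Gamma\le1$ and $\Gamma\kappa\le\theta/2$, then
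\[
\E Z_b\le|S\cap V_b|+n_b\left(\frac{1-\eta/2}{c+\Gamma}\,\E\lambda_b(Z)+\Pr(\lambda_b(Z)>\hat\lambda)\right).
\]
\end{lemma}

\subsection{The Reduction}\label{sec:red}

Take a gap \SC\ instance with $g=2r+1$, sets $A_1,\ldots,A_K$, elements $1,\ldots,m$, and $1\le\bar k\le K$. By duplicating the sets, we may assume that each element lies in at least two of them. Replacing the instance by $P_0\ge\max(K,m)$ disjoint copies multiplies both the optimum and $\bar k$ by $P_0$. With $P=P_0^2$, we may thus assume that
\[
K,m\le P,\qquad \sqrt P\le\bar k\le P,
\]
and that $P$ exceeds any required constant. An event holds \emph{with overwhelming probability} if it fails with probability $P^{-\omega(1)}$. The budget is $k=r\bar k$. Define
\begin{gather*}
\theta_0=P^{-32r},\qquad \eta_0=\theta_0^{r+2},\qquad D=\eta_0^{-4},\qquad u=D^{-2},\qquad H=P^5u,\\
\eta_*=(u/P)^{r+2},\qquad W=\eta_*^{-4},\qquad M=P^6W.
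\end{gather*}
All of these are integer powers of $P$ whose exponents depend only on $r$. Write $W=DP^\ell$ and $M=P^C$, and let $R=\lceil(C+1)/\varepsilon\rceil$. To \emph{join} subtrees with weight $w$ means to give them a common parent of weight $w$.

\paragraph{The Switches}
Switch $i$ starts with a clique $Q_i$, a leaf of weight $1$ with $D$ vertices. For $j=1,\ldots,\ell$, we join a cell $X_{ij}$ of size $DP^j$ and threshold $\theta_0$ to the part built so far, with weight $P^2\theta_0/|X_{ij}|$. These cells have precision $\kappa=P^{-4}$. The last has $W$ vertices, and the whole switch has at most $3W/2$.

\paragraph{The Checkers}
For each set $i$ and element $j$, let
\[
\beta_{ij}=P^3\,\bigl|\{j'<j:j'\in A_i\}\bigr|+\bigl|\{(i',j'):i'\ne i,\ j'<j,\ j'\in A_{i'}\}\bigr|\le2P^4.
\]
For each $j\in A_i$ we create a cell $U_{ij}$, a \emph{checker of level $j$}, with threshold and size
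\[
\theta_{ij}=(\beta_{ij}+1/P)u,\qquad |U_{ij}|=\lceil P^3W/x^-\rceil.
\]
Branch $i$ joins switch $i$ and all the $U_{ij}$ with weight $w_B=u/W$. The \emph{core} joins all branches with weight $w_C=u/(P^3W)$. Thus $P^3W$ infected vertices in a checker produce field $P^3u$ in its own branch and field $u$ in the other branches. Let $\mu\le P^2$ be the number of checkers. The core has $O(P^5W)\le M$ vertices.

\paragraph{The Amplifier}
Join a cell $Y_0$ of size $M$ and threshold $(\mu-\frac12)u$ to the core, with weight $v_0=w_C$. For $j=1,\ldots,R$, join a cell $Y_j$ of size $P^jM$ and threshold $\bar xP^3u/2$ to everything built so far, with weight $v_j=P^{1-j}w_C$. Then
\begin{equation}\label{eq:amp}
v_j|Y_{j-1}|=P^3u\quad(j\ge1),\qquad v_j|Y_j|\le P^4u\quad(j\ge0).
\end{equation}

\paragraph{The Validity and Size of the Construction}
Checkers and amplifier cells have thresholds in $[u/P,H]$. For them,
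\begin{equation}\label{eq:tiny}
\xi\le\kappa\le P^{-100},\qquad \theta/\kappa\ge H,\qquad \eta_*\le\eta\le\eta_0.
\end{equation}
Even if every vertex is infected, the following bounds hold.
\begin{enumerate}
\item[(F1)] The field on a block of a switch from the rest of that switch is at most $(\ell+1)P^2\theta_0\le\Gamma_0:=P^3\theta_0$.
\item[(F2)] The field on a block of a switch from outside that switch, and the field on any checker or amplifier cell, is $O(P^4u)\le H$.
\end{enumerate}
Indeed, in (F2) the checkers contribute $O(P\cdot P^3u+P^2u)$, the switches $O(u)$, and the amplifier at most $(R+1)P^4u$.

The internal weights increase away from the root, since $v_R\le\cdots\le v_0=w_C\le w_B\le P^2\theta_0/W$ and the weights in a switch grow towards its clique. The size of each cell times the weight of its parent is at most $1\le c$. Hence the model is hierarchical, and every cell satisfies Definition~\ref{def:cell}. Finally, $P^RM\le N\le2P^RM$, so by Lemma~\ref{lem:param} the construction takes polynomial time.

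\subsection{The Reduction Correctness}

\begin{lemma}\label{lem:yesno}
The construction has the following two properties.
\begin{enumerate}
\item For a \yes\ instance of \SC, there is a set of $k$ seeds that makes all of $Y_0,\ldots,Y_R$ active with overwhelming probability.
\item For a \no\ instance, with overwhelming probability no set of at most $2k$ seeds infects more than $(R+2)M$ vertices.
\end{enumerate}
\end{lemma}

The allowance of $2k$ seeds will be used in Section~\ref{sec:graph}.

\begin{proof}[Proof of (1)]
Put $r$ seeds in $Q_i$ for each set $A_i$ in a cover of size $\bar k$. Every vertex of $Q_i$ with $\tau_v\le r$ is then infected, and with overwhelming probability there are at least $a_rD/2$ of them. We now apply Lemma~\ref{lem:ignite} to polynomially many cells in a fixed order. Each application fails with probability at most $(N+1)e^{-1/\eta_0}$.

In a seeded switch, each $X_{ij}$ in turn receives field at least $\min(a_r/2,\bar x)P\theta_0\ge2\theta_0$ from the preceding block. So $X_{i\ell}$ is active, and it gives field at least $\bar xu$ to the checkers of branch $i$.

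Suppose that all checkers of levels below $j$ are active. Each has at least $P^3W$ infected vertices, so together they give every $U_{ij}$ field at least $\beta_{ij}u$. Choose a set $A_i$ of the cover that contains $j$. By (\ref{eq:tiny}), the field on $U_{ij}$ is at least $(\beta_{ij}+\bar x)u\ge(1+\kappa)\theta_{ij}$, so $U_{ij}$ is active. Every other checker $U_{i'j}$ then has field at least $(\beta_{i'j}+1)u$ and is active too.

By induction all checkers are active. They give $Y_0$ field at least $\mu u$, which activates it. By (\ref{eq:amp}), an active $Y_{j-1}$ gives $Y_j$ at least twice its threshold, which completes the proof.
\end{proof}

For (2), we first show that few switches can be turned on from outside. Consider the cascade whose seeds are \emph{all} the vertices outside switch $i$. Call switch $i$ \emph{faulty} if this cascade infects a vertex of $Q_i$, or more than $\xi|X_{ij}|$ vertices of some $X_{ij}$. This is a property of the graph and the thresholds alone.

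\begin{proposition}\label{prop:faulty}
With overwhelming probability, fewer than $\bar k$ switches are faulty.
\end{proposition}

\begin{proof}
Delete $Q_i$ and run the cascade just described. Let $t_b=\xi n_b$ on the cells of switch $i$, and $t_b=n_b$ outside the switch. By (F1) and (F2), the field on each $X_{ij}$ at $t$ is at most $H+P^{-4}\Gamma_0\le\theta_0/2$. So $t$ confines these cells, and Lemma~\ref{lem:confine} gives $Z\le t$ except with probability $\ell e^{-1/\eta_0}\le H$.

Let $y$ be the maximum of $\E Z_b/n_b$ over the cells of the switch. Each of them has $\E\lambda_b(Z)\le(c+\Gamma_0)y+H$. Lemma~\ref{lem:linear} with $\Gamma=\Gamma_0$ yields
\[
y\le(1-\eta_0/2)y+2H,\qquad\text{and hence}\qquad y\le4H/\eta_0.
\]
The edges at $Q_i$ are independent of this cascade. The expected number of them that lead to its infected vertices is at most
\[
D(H+\Gamma_0y)\le5DH/\eta_0=5P^5\eta_0^3.
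\]
If there is no such edge, restoring $Q_i$ changes nothing. So switch $i$ is faulty with probability at most $H+5P^5\eta_0^3\le P^{-4}$.

This event depends only on the thresholds in switch $i$ and on the vertex pairs that meet it. Each such variable is used by at most two switches. By Finner's inequality, the probability that some $\bar k$ switches are all faulty is at most $K^{\bar k}P^{-2\bar k}\le P^{-\sqrt P}$.
\end{proof}

Let $I\subseteq\{1,\ldots,K\}$ index a family that is not a cover, and let $j^*$ be the first element it misses. Define a vector $t^I$ by
\[
t^I_b=\begin{cases}
n_b&\text{on all blocks of switches }i\in I,\\
0&\text{on }Q_i\text{ for }i\notin I,\\
\xi n_b&\text{on }X_{ij}\text{ for }i\notin I,\text{ and on checkers of level at least }j^*,\\
\min(x^+,1)n_b&\text{on checkers of level below }j^*,\\
\min(\xi n_b,M)&\text{on amplifier cells.}
\end{cases}
\]
Its entries sum to at most $(R+2)M$.

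\begin{proposition}\label{prop:confine}
The vector $t^I$ confines every checker and every amplifier cell.
\end{proposition}

\begin{proof}
Checkers of level below $j^*$ satisfy (ii), by (F2) and (\ref{eq:tiny}). Each of them has $t^I_b\le(1+2P^{-100})P^3W$. By the same two facts, the remaining checkers and the amplifier together contribute at most $P^{-100}H=P^{-95}u$ to any field. The switches together contribute at most $2u/P^2$ to any block outside their own branches.

Consider $U_{ij}$ with $j\ge j^*$. If $i\notin I$, its own switch contributes at most $2P^{-4}u$, so its field is at most $(\beta_{ij^*}+3/P^2)u$. If $i\in I$, its own switch contributes at most $3u/2$, so its field is at most $(\beta_{ij^*}+2)u$. In that case $j>j^*$, because $j^*\notin A_i$, and so $\beta_{ij}\ge\beta_{ij^*}+2$, because $j^*$ lies in at least two sets. In both cases the field is at most
\[
(\beta_{ij}+3/P^2)u\le(1-\kappa)\theta_{ij},
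\]
and (i) holds with $s=1$.

At most $\mu-2$ checkers have level below $j^*$. Hence the field on any $Y_j$ is at most $(\mu-1)u\le(1-\kappa)\theta$. If $\xi|Y_j|\le M$, this gives (i) with $s=1$. Otherwise let $s=M/(\xi|Y_j|)$, so that $s|Y_j|\ge M\ge\eta^{-4}$. All weights between $Y_j$ and other blocks are at most $v_j$. By (\ref{eq:amp}) and (\ref{eq:tiny}), its field is therefore at most
\[
v_j(R+2)M=s(R+2)\,\xi v_j|Y_j|\le s(R+2)P^{-96}u\le s(1-\kappa)\theta,
\]
and (i) holds again.
\end{proof}

\begin{proof}[Proof of (2)]
For each non-cover $I$ and each $S$ with $|S|\le2k$, apply Lemma~\ref{lem:confine} to $t^I$, with $\mathcal C$ consisting of the checkers and amplifier cells. There are $e^{O(P\log P)}$ pairs $(I,S)$, and each fails with probability at most $Ne^{-1/\eta_0}\le Ne^{-P^3}$. So with overwhelming probability the following holds for all pairs at once: if $Z\le t^I$ on the switches, then $Z\le t^I$ everywhere.

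Assume this event and that of Proposition~\ref{prop:faulty}. Given any $S$, let $I$ consist of the switches that are faulty or contain a seed. Then $|I|\le2k+\bar k=(2r+1)\bar k$, so $I$ is not a cover. Cascades are monotone in the seed set, so the definition of a faulty switch gives $Z\le t^I$ on all switches. Hence $Z\le t^I$, and at most $(R+2)M$ vertices are infected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $\delta=P^{-\omega(1)}$ bound the failure probabilities in Lemma~\ref{lem:yesno}. By Markov's inequality, with probability at least $1-\sqrt\delta\ge1-N^{-d}$ over $G$, the failure probability given $G$ is at most $\sqrt\delta$. For such $G$, the chosen seeds in a \yes\ instance have influence at least $(1-\sqrt\delta)\bar x|Y_R|\ge\bar xN/4$. In a \no\ instance, every seed set has influence at most $(R+2)M+\sqrt\delta N\le P^{C+1}\le N^\varepsilon$.
\end{proof}

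\subsection{Construction of the Cell Gadget}\label{sec:cellproof}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
If $X$ is Poisson$(\lambda)$, then $\Phi'(\lambda)=\E[f(X+1)-f(X)]\in[0,1]$. Moreover,
\[
\Phi(\lambda)-a_1\lambda=e^{-\lambda}\sum_i(a_i-ia_1)\frac{\lambda^i}{i!}=\rho\lambda^r+O(\lambda^{r+1}),\qquad \rho=\frac{a_r-ra_1}{r!}>0.
\]
Since $\Phi$ is analytic, we can fix $\bar\lambda>0$ with $\Phi''>0$ on $(0,\bar\lambda]$. Then $\Phi(\bar\lambda)>a_1\bar\lambda$. Fix a rational $\bar x\in(0,\Phi(\bar\lambda)/2]$. All asymptotics below are for $\theta\to0$; in particular $\kappa\le\bar\lambda$.

\emph{Setting the threshold.}
The function $z-\Phi(z)/\Phi'(z)$ is continuous on $(0,\bar\lambda]$. Near zero it is asymptotic to $(r-1)\rho z^r/a_1$ if $a_1>0$, and to $(1-1/r)z$ if $a_1=0$. So it takes the value $\theta$ at some $z$ with
\[
\theta\le z=O(\theta^{1/r})=O(\kappa^8).
\]
Let $c_0=1/\Phi'(z)$, so that $1\le c_0=O(\theta^{1-r})$. The function $\lambda-c_0\Phi(\lambda)$ is concave on $[0,\bar\lambda]$ and attains its maximum $\theta$ there at $z$. Since $\Phi(z)\le z$, every $c$ in the interval $\mathcal J=[c_0,c_0+\kappa\theta/(2z)]$ satisfies
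\begin{equation}\label{eq:hump}
\lambda-c\Phi(\lambda)\le\theta\quad\text{on }[0,\bar\lambda],\qquad z-c\Phi(z)\ge(1-\kappa/2)\theta.
\end{equation}
Also $c=O(\theta^{1-r})$, and hence $\kappa\theta/(2c)\ge2\eta$.

\emph{Finding a stable active density.}
As $1/c\le\Phi'(z)\to a_1$, we have $c\Phi(\bar\lambda)>\bar\lambda$. Let $\Lambda(c)$ be the least $\lambda>\bar\lambda$ with $c\Phi(\lambda)=\lambda$, which exists because $\Phi\le1$. The first inequality in (\ref{eq:hump}) then holds on all of $[0,\Lambda(c)]$. The quantity
\[
x(c)=\Lambda(c)/c=\Phi(\Lambda(c))\in[2\bar x,1]
\]
is nondecreasing in $c$, because $\Lambda(c)$ is. Cut $\mathcal J$ into $\lceil\kappa^{-2}\rceil$ equal pieces. Some piece $[c,c']$ has $x(c')-x(c)\le\kappa^2$, and its length is $c'-c=\Omega(\kappa^3\theta/z)=\Omega(\theta/\kappa^5)$. Use this $c$, and set
\[
\xi=\Phi(z)+\frac{\kappa\theta}{2c},\qquad x^-=x(c)-\kappa^2,\qquad x^+=x(c')+2\eta.
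\]
These lie in the required ranges, as $x^+-x^-\le3\kappa^2$. We check (a)--(c) with slack $2\eta$.

For (a), (\ref{eq:hump}) gives $\hat\lambda=(1-\kappa/2)\theta+c\Phi(z)\le z\le\kappa/2$. Hence $\Phi(\hat\lambda)\le\Phi(z)\le\xi-2\eta$.

For (b), the lower bound on $c'-c$ gives
\[
\theta/\kappa+cx^+=\Lambda(c')-(c'-c)x(c')+\theta/\kappa+2c\eta\le\Lambda(c').
\]
So the value of $\Phi$ there is at most $x(c')=x^+-2\eta$.

For (c), let $\lambda=(1+\kappa)\theta+cy$ with $y\le x^-$. Then $\lambda\le2\theta+\Lambda(c)-c\kappa^2\le\Lambda(c)$, so
\[
\Phi(\lambda)-y=\frac{(1+\kappa)\theta-(\lambda-c\Phi(\lambda))}{c}\ge\frac{\kappa\theta}{c}\ge2\eta.
\]

\emph{Computing the parameters.}
Round $c,\xi,x^-,x^+$ up to multiples of $\eta^3$. This preserves their ranges and the bound $\hat\lambda\le\kappa$. Since $\Phi$ is $1$-Lipschitz, it reduces the slack by only $O(c\eta^3)=O(\eta^2)$. There are polynomially many such quadruples to try. By truncating its series, we can evaluate $\Phi$ within $\eta^3$ at the relevant arguments in polynomial time. We test (c) at multiples of $\eta^3$, and accept a quadruple in range whose computed slack is everywhere at least $3\eta/2$. The rounded quadruple passes, and any quadruple that passes has true slack at least $\eta$.
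\end{proof}

We turn to the probabilistic lemmas. For each vertex $v\in V_b$, block $b'$ and index $i\le n_{b'}$, take an independent variable $e(v,b',i)$ distributed as the number of edges between a vertex of $V_b$ and a vertex of $V_{b'}$. For an integer vector $t$, let
\[
e_v(t)=\sum_{b'}\sum_{i\le t_{b'}}e(v,b',i),\qquad
\Psi_b(t)=\bigl|\{v\in V_b:v\in S\text{ or }e_v(t)\ge\tau_v\}\bigr|,
\]
and let $\pi_b(t)=\E f(e_v(t))$. Both $\Psi$ and $\pi$ are nondecreasing in $t$. For fixed $t$, the variable $\Psi_b(t)$ lies stochastically between $\Bin(n_b,\pi_b(t))$ and $|S\cap V_b|+\Bin(n_b,\pi_b(t))$. If $b$ is a cell, all its weights are at most $c/n_b\le\eta^3$, so Le Cam's inequality gives
\begin{equation}\label{eq:lecam}
|\pi_b(t)-\Phi(\lambda_b(t))|\le\eta^3\lambda_b(t).
\end{equation}
The right side is at most $\eta^2$, since $\lambda_b(t)\le c+1\le1/\eta$. The next lemma is the exposure argument of~\cite{Sca,JLTV,TGL}.

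\begin{lemma}\label{lem:expose}
For fixed $S$, the cascade can be coupled with $\Psi$ so that $\Psi(Z)=Z$, and $Z\le t$ whenever $\Psi(t)\le t$.
\end{lemma}

\begin{proof}
Process the infected vertices one at a time. When a vertex becomes the $i$th processed vertex of block $b'$, let $e(v,b',i)$ be its number of edges to each unprocessed vertex $v$. Declare $v$ infected once it has $\tau_v$ edges to processed vertices. At the end, sample all undecided pairs afresh. Each pair is decided once, by a variable not inspected before, so the graph has the correct law and is independent of the thresholds.

When the vector of processed counts is $p$, the vector of infected counts is $\Psi(p)$. The process stops when the two agree, so $\Psi(Z)=Z$. If $\Psi(t)\le t$ and $p\le t$, the next processed vector is at most $\Psi(p)\le\Psi(t)\le t$. Induction gives $Z\le t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ignite}]
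Round $t$ up to integers. For an integer $0\le j\le x^-n_b$, let $t^j$ be $t$ with coordinate $b$ replaced by $j$. By (c) and (\ref{eq:lecam}), $\pi_b(t^j)\ge j/n_b+3\eta/4$. Hoeffding's inequality gives $\Pr(\Psi_b(t^j)\le j)\le e^{-n_b\eta^2}\le e^{-1/\eta}$. On the event in the lemma, $j=Z_b$ is one of these integers and $j=\Psi_b(Z)\ge\Psi_b(t^j)$. A union bound over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Let $b\in\mathcal C$. We claim that $\Psi_b(\lfloor t\rfloor)\le t_b$ except with probability $e^{-1/\eta}$. This is trivial if $t_b=n_b$. In case (i), convexity and (a) give $\Phi(\lambda_b(t))\le s\Phi(\hat\lambda)\le s(\xi-\eta)$, and the error in (\ref{eq:lecam}) is at most $s\eta^3$. In case (ii), put $s=1$ and use (b). In both cases
\[
n_b\pi_b(\lfloor t\rfloor)\le t_b-\tfrac34sn_b\eta,\qquad t_b\le sn_b,\qquad |S\cap V_b|\le\eta^{-2}\le\tfrac14sn_b\eta.
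\]
So a failure requires a binomial variable with mean at most $sn_b$ to exceed its mean by $sn_b\eta/2$. This has probability at most $e^{-sn_b\eta^2/12}\le e^{-1/\eta}$, proving the claim.

Suppose that the claimed inequality holds for all $b\in\mathcal C$, and that $Z_b\le t_b$ for all $b\notin\mathcal C$. Let $t'$ be the coordinatewise minimum of $Z$ and $\lfloor t\rfloor$. Then $\Psi(t')\le\Psi(Z)=Z$, and $\Psi_b(t')\le\lfloor t_b\rfloor$ for $b\in\mathcal C$. Hence $\Psi(t')\le t'$, and Lemma~\ref{lem:expose} gives $Z\le t'\le t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $v\in V_b\setminus S$, let $Z^v\le Z$ be the vector of final counts when $v$ is deleted. The two cascades agree until $v$ is infected. So $v$ is infected exactly when it has at least $\tau_v$ edges to the set infected in its absence. That set is independent of $\tau_v$ and of the edges at $v$. Therefore $v$ is infected with probability $\E\pi_b(Z^v)\le\E\pi_b(Z)$.

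The assumption on $\Gamma$ gives $\hat\lambda\ge(c+\Gamma)\xi$. For $\lambda\le\hat\lambda$, convexity and (a) then give
\[
\Phi(\lambda)\le\lambda\,\frac{\xi-\eta}{\hat\lambda}\le\lambda\,\frac{1-\eta}{c+\Gamma}.
\]
Since $\eta^3\le\eta/(2(c+\Gamma))$, inequality (\ref{eq:lecam}) yields $\pi_b(t)\le\frac{1-\eta/2}{c+\Gamma}\lambda_b(t)$ whenever $\lambda_b(t)\le\hat\lambda$. Otherwise we use $\pi_b(t)\le1$. Summing over $v$ proves the lemma.
\end{proof}

\section{Initially Convex Influence Maximization on Undirected Graphs}\label{sec:graph}

Sampling the graph in Theorem~\ref{thm:block} already gives hardness within $N^{1-\varepsilon}$ on undirected graphs under randomized reductions. In this section we remove the randomness.

\begin{theorem}\label{thm:graph}
Fix an efficiently computable, initially convex $f$. There is $\alpha>0$ such that, for every constant $\varepsilon>0$, the following two cases are NP-hard to distinguish, given a simple undirected graph $G$ and a budget $k$.
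\begin{itemize}
\item \yes: some set $S$ of $k$ seeds has $\sigma^G_f(S)\ge\alpha N$.
\item \no: every set $S$ of $k$ seeds has $\sigma^G_f(S)\le N^\varepsilon$.
\end{itemize}
\end{theorem}

We keep the \SC\ instance and the budget $k=r\bar k$ of Section~\ref{sec:red}. The parameter $R$ is now a large fixed power of $P$.

\subsection{Proof of Theorem~\ref{thm:graph} for $a_1>0$}

We simulate random edges by paths. This multiplies the influence of a seed by the number of its potential neighbors, so we first replace the amplifier by one in which that number does not depend on $R$.

\paragraph{Modification to the Amplifier}
Keep the core and $Y_0$. Let $Y_1,\ldots,Y_R$ all have size $M$, with threshold $\bar xP^3u/2$ as before. Put weight $w_C$ between $Y_{j-1}$ and $Y_j$. All other weights between these $R$ cells and other blocks are $0$. Since $w_CM=P^3u$, the bounds (F1) and (F2) still hold, and an active $Y_{j-1}$ still gives $Y_j$ at least twice its threshold.

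\paragraph{Modification to the Edges}
Note that $a_1<a_r/r\le1/2$. Let $L=\lceil\log_2(8/(\eta_*^3w_C))\rceil$ and $q=a_1^L$. Then $P^{-O(1)}\le q\le\eta_*^3w_C/8$. Call the vertices of the blockmodel \emph{original}. Keep the edges inside the cliques $Q_i$. For every other pair of original vertices with weight $w>0$, add $J$ internally disjoint paths between them, each with $L$ internal vertices, where
\[
(1-\eta_*^3/2)w\le Jq\le w.
\]
Since $w\ge w_C$, such an integer $J$ exists, and an approximation of $a_1$ to inverse-polynomial accuracy suffices to find one. Let $\Delta$ be the largest total number of internal vertices on the paths at one original vertex. Then $\Delta\le3ML/q=P^{O(1)}$, with an exponent independent of $R$. Finally, attach $\Delta$ pendant vertices to every original vertex. The resulting graph $G$ has $R\le N\le(2\Delta+1)(R+2)M$.

\paragraph{The Reduction Correctness}
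Suppose first that all seeds are original. Call a path \emph{open} if all its internal vertices have threshold $1$. While one endpoint is uninfected, infection can travel along the path only from the other end, and each internal vertex must be infected by a single neighbor. So the path supplies an infected neighbor to that endpoint exactly when it is open and the other endpoint is infected. Pendant vertices have no effect on original ones. Hence the original vertices undergo the cascade of a random multigraph with independent $\Bin(J,q)$ edge multiplicities outside the cliques, where neighbors are counted with multiplicity.

The proofs in Section~\ref{sec:block} use only four facts about the edges: they are independent with laws determined by the blocks, their means are at most $w$, each $Q_i$ is complete, and (\ref{eq:lecam}) holds. The last fact survives, because Le Cam's inequality costs at most $q\lambda_b(t)$ and replacing $w$ by $Jq$ costs at most $\eta_*^3\lambda_b(t)/2$. So the proof of Lemma~\ref{lem:yesno} applies, with $s=1$ for every amplifier cell.

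In a \yes\ instance, all $Y_j$ are active with overwhelming probability. The expected number of infected pendant vertices is at least $(1-o(1))a_1\Delta\bar xRM=\Omega(N)$.

In a \no\ instance, fix at most $2k$ original seeds. With overwhelming probability $Z\le t^I$ for some non-cover $I$, and then $\lambda_b(Z)\le\hat\lambda$ on every amplifier cell. Let $z_j$ be the expected number of infected vertices in $Y_j$, with $z_{R+1}=0$. Lemma~\ref{lem:linear} with $\Gamma=2P^3u$ gives, for $j\ge1$,
\[
z_j\le|S\cap Y_j|+\frac{1-\eta/2}{c+\Gamma}\Bigl(cz_j+\frac\Gamma2(z_{j-1}+z_{j+1})\Bigr)+P^{-\omega(1)}.
\]
Summing and using $z_0\le M$, we obtain $\sum_{j\ge1}z_j\le(2/\eta)(2k+M+1)$. So at most $P^{C'}$ original vertices are infected in expectation, where $C'$ does not depend on $R$.

Now let $S$ be any set of $k$ seeds in $G$. For each seed inside a path, also seed both endpoints, and for each pendant seed, also seed its neighbor. This can only increase the influence. There are now at most $2k$ original seeds, and the other seeds have no further effect on original vertices. Every infected vertex is original, or lies on a path or pendant edge at an infected original vertex. Thus $\sigma^G_f(S)\le(2\Delta+1)P^{C'}$. This is at most $R^\varepsilon\le N^\varepsilon$ when $R$ is a sufficiently large power of $P$. \qed

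\subsection{Proof of Theorem~\ref{thm:graph} for $a_1=0$}\label{sec:zero}

Paths do not transmit in this case. However, every threshold is at least $r\ge2$, which lets us simulate a monotone circuit directly.

\paragraph{The Circuit}
There is an input gate for each set. For each element there is an OR gate over the sets containing it; these $m$ gates are the \emph{heads} of layer $0$. Each layer $s=1,\ldots,R$ has $k+1$ heads. Each of them is the root of its own binary tree of AND gates, whose inputs are all the heads of layer $s-1$. A layer has at most $P^3$ gates.

\paragraph{The Graph}
Each gate becomes a clique of $P^3$ vertices, some of which serve as \emph{receivers} or \emph{senders}. An OR gate has, for each input, a group of $P$ receivers, each adjacent to $r$ senders in that input's clique. An AND gate has one group of $P$ receivers, each adjacent to one sender of the first input and $r-1$ senders of the second. The cliques are large enough that no vertex need be used twice. In particular, each sender has only one neighbor outside its clique.

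\paragraph{The Reduction Correctness}
In a \yes\ instance, put $r$ seeds in each input clique of a cover. A receiver and its senders all have threshold $r$ with probability $a_r^{r+1}$, independently within a group. With overwhelming probability, every group has at least $r$ such receivers, and in every clique at least a fraction $a_r/2$ of the vertices have threshold $r$. Once a clique has $r$ infected vertices, all its vertices of threshold $r$ are infected. By induction this happens at every true gate. All gates except the unchosen inputs are true, so the influence is $\Omega(N)$.

In a \no\ instance, fix $k$ seeds, and evaluate the circuit with every seeded gate forced to be true and every other input false. No vertex of a false gate is ever infected. Indeed, the first such vertex would need $r$ infected neighbors outside its clique. But a vertex that is not a receiver has at most one outside neighbor, and a receiver of a false gate has at most $r-1$ neighbors in true gates.

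Some head of layer $0$ is false, since otherwise the seeded sets, together with one set for each seeded OR gate, would form a cover of size at most $k$. If layer $s-1$ has a false head, then every head of layer $s$ whose tree contains no seed is false, and at least one of the $k+1$ trees contains no seed. So every layer has a false head, and for $s\ge1$ a seedless layer $s$ has only false heads. Hence a layer $s\ge2$ contains a true gate only if layer $s-1$ or layer $s$ contains a seed. At most $(K+m+(2k+1)P^3)P^3\le P^8$ vertices are infected. Taking $R=P^{\lceil8/\varepsilon\rceil}$ completes the proof. \qed

\section{Conclusion}

Any upward first deviation from linearity, however slight, makes \infmax\ essentially as hard to approximate as it is for unrestricted cascades. This remains true when the network is generated by a hierarchy of communities that is known to the algorithm.

Our results do not cover nonconcave functions whose first deviation from linearity is downward. For these, $\Phi$ is concave near zero, and our construction of cells does not apply. We leave open which of them admit a constant-factor approximation on undirected graphs.

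\appendix
\section{A Variant of Theorem~\ref{thm:graph}}\label{app}

When only $N^\gamma$ vertices are nonsubmodular, \cite{LCSZ} and Theorem~5 of~\cite{ST} give hardness within a small power of $N$. We determine the exponent.

\begin{theorem}
Fix $\gamma\in(0,1)$ and efficiently computable local influence functions $f$ and $g$, where $f$ is initially convex and $g$ is concave with $g(1)>0$. Consider undirected graphs in which at most $N^\gamma$ vertices use $f$ and the others use $g$. For every $\varepsilon\in(0,\gamma)$, \infmax\ is NP-hard to approximate within $N^{\gamma-\varepsilon}$. It has a randomized polynomial-time $O(N^\gamma)$-approximation.
\end{theorem}

\begin{proof}
Choose a rational $\gamma'\in(\gamma-\varepsilon/2,\gamma]$. Take an $N_0$-vertex instance from Theorem~\ref{thm:graph} with parameter $\varepsilon/2$, and attach $\Delta=\lceil N_0^{1/\gamma'-1}\rceil$ pendant vertices using $g$ to each vertex. Then $N=(\Delta+1)N_0$, $N_0\le N^\gamma$ and $N_0=\Theta(N^{\gamma'})$. In a \yes\ instance the optimum is at least $g(1)\Delta\alpha N_0=\Omega(N)$. Moving a pendant seed to its neighbor cannot decrease the infection among the old vertices. So in a \no\ instance the optimum is at most $(\Delta+1)N_0^{\varepsilon/2}$. The ratio is $\Omega(N_0^{1-\varepsilon/2})$, which exceeds $N^{\gamma-\varepsilon}$ for large $N$.

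For the algorithm, let $B$ be the set of vertices using $f$. Let $\sigma$ be the global influence function, and let $\sigma'\le\sigma$ be the one obtained by replacing $f$ with the zero function. Mossel and Roch~\cite{MR} proved that monotone submodular local functions give a monotone submodular global function, so $\sigma'$ is submodular. For every set $S$ of $k$ seeds,
\[
\sigma(S)\le\sigma(S\cup B)=\sigma'(S\cup B)\le\sigma'(S)+\sum_{v\in B}\sigma'(\{v\})\le(1+|B|)\max_{|S'|=k}\sigma'(S').
\]
The greedy algorithm with sampling~\cite{KKT} approximates the last maximum within a constant factor, and its output is therefore an $O(N^\gamma)$-approximation for $\sigma$.
\end{proof}

\end{document}
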